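# SHORT PROOFS OF SPLITTING CONVERGENCE AND OF A PRIMAL-DUAL GAP ESTIMATE FOR THE MONGE–KANTOROVICH PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive method of Bartels and Schön for the Monge–Kantorovich problem rests on a convergence theorem for a splitting iteration and on an *a posteriori* error estimate. Given a saddle point and existence of the iterates, we obtain the convergence theorem by multiplying out one inner product. Its energy estimate holds if the initial multiplier is a subgradient at the initial point. For arbitrary initial data it can fail, but it holds after a change in the first summand, and the iteration always terminates. The *a posteriori* estimate follows from one integration by parts, with the geodesic diameter of the domain as the optimal constant in the data term.

**Mathematics Subject Classification.** 65K10, 65N15, 90C25.

**Keywords and phrases.** Optimal transport, alternating direction method of multipliers, *a posteriori* error estimation.

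## 1. Introduction

### 1.1. Monge–Kantorovich problem

Let $f$ be an integrable function with vanishing mean on a bounded Lipschitz domain $\Omega$. The Monge–Kantorovich problem is to maximize

$$K(\phi)=\int_\Omega f\phi\,\mathrm dx$$

subject to $|\nabla\phi|\le1$. Its dual asks for a vector field of least $L^1$ norm with divergence $-f$ and vanishing normal component, *cf.* [12]. Bartels and Schön [3] solve discretizations of both problems by a splitting method and refine the mesh according to the primal-dual gap.

The only theorem of that article, [3, Thm. A.4], asserts convergence of the splitting method. The estimate that gives the article its title is [3, Prop. 3.5]. We give short proofs of both. Each printed statement needs a correction, and we show by examples that the corrections are necessary.

### 1.2. Error estimation

The proof of [3, Prop. 3.5] invokes the duality theorem for a pair of perturbed functionals. It suffices to test the divergence constraint with the error. This is the familiar argument for weak duality, *cf.* [12], and we claim no novelty for it. Related error identities for gradient constraints can be found in [1].

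The argument bounds the data term with the geodesic diameter $\ell_\Omega$, whereas [3] states the constant $2d_\Omega$ with $d_\Omega=\operatorname{diam}(\Omega)$. We show that $\ell_\Omega$ is optimal. The printed estimate is therefore valid for all data exactly when $\ell_\Omega\le2d_\Omega$. This includes convex domains and both test domains of [3].

### 1.3. Iterative solution

The splitting method is the alternating direction method of multipliers of [8, 9]. The energy that decreases along the iteration is classical, as are the three monotonicity inequalities behind the decrease, *cf.* [5, 7]. The proofs in [2, 3] combine these inequalities into two intermediate estimates, each with a mixed term, and rewrite them until the mixed terms cancel.

Another route leads through the Douglas–Rachford method [10]. Closest to our argument are the short proof of Fejér monotonicity by Svaiter [13, Lem. 3.1] and the exact identity of Bauschke and Moursi [4, Thm. 2.7(iv)]. Our expansion is algebraically a form of that identity, which is derived in [4] from resolvent calculus and auxiliary identities. Estimates with quadratic coercivity terms appear in [6, Prop. 4.1]. The short proof in [11] concerns ergodic rates. It first recasts the method as a proximal point iteration, in a seminorm that controls only one combination of the two errors.

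Our simplification is that nothing needs to be combined or recast. Let $a$ and $b$ be the errors in the multiplier and in the scaled auxiliary variable, and let $\Delta$ denote the backward difference. Then the monotonicity inequality for the first substep concerns the product

$$(a+\Delta b,\ \Delta a+b)=(a,\Delta a)+(b,\Delta b)+(a,b)+(\Delta a,\Delta b).$$

The first two terms give the change of energy plus the residual. The last two are the quantities bounded by the other two monotonicity inequalities. Summation then proves the estimate with all its coercivity terms. No intermediate estimate, cancellation, resolvent or dual problem occurs. We have not found the proof in this form in the literature.

The expansion also shows what is needed at the first step. The estimate in [3] contains an undefined iterate $p^{-1}$, and its proof uses $\lambda^0\in\partial F(p^0)$ without assuming it. Under this condition we prove the full estimate, with $p^0$ in place of $p^{-1}$. For arbitrary initial data we prove termination, and the estimate with a modified first summand. As in [3], a saddle point and the iterates are assumed to exist.

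### 1.4. Outline

Section 2 collects notation and elementary facts. Section 3 contains the *a posteriori* estimate and the optimality of its constant. Section 4, which is independent of Section 3, contains the convergence theorem and an example concerning the initial data.

## 2. Preliminaries

### 2.1. Lipschitz functions and weak divergence

Let $\Omega\subset\mathbb R^d$ be a bounded, connected Lipschitz domain. We write $\ell(x,y)$ for the infimum of the lengths of polygonal paths in $\Omega$ from $x$ to $y$, and set $\ell_\Omega=\sup_{x,y\in\Omega}\ell(x,y)<\infty$. Every $\psi\in W^{1,\infty}(\Omega)$ has a Lipschitz continuous extension to $\mathbb R^d$ and satisfies

$$|\psi(x)-\psi(y)|\le\|\nabla\psi\|_{L^\infty(\Omega)}\,\ell(x,y).\tag{2.1}$$

For $p_h\in L^1(\Omega;\mathbb R^d)$ and $f_h\in L^1(\Omega)$, the conditions $-\operatorname{div}p_h=f_h$ in $\Omega$ and $p_h\cdot n=0$ on $\partial\Omega$ mean that

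$$\int_\Omega p_h\cdot\nabla\psi\,\mathrm dx=\int_\Omega f_h\psi\,\mathrm dx\tag{2.2}$$

for all $\psi\in C^1(\overline\Omega)$. Mollification of a Lipschitz extension and dominated convergence give (2.2) for all $\psi\in W^{1,\infty}(\Omega)$.

### 2.2. Subdifferentials

Let $X$ be a real normed space and $Y$ a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $B:X\to Y$ be bounded and linear with adjoint $B':Y\to X'$. Let $F:Y\to\mathbb R\cup\{+\infty\}$ and $G:X\to\mathbb R\cup\{+\infty\}$ be convex and proper. As in [3], we fix nonnegative functionals $\varrho_F$ and $\varrho_G$, possibly zero, such that

$$\begin{aligned}
F(q)+(r,\tilde q-q)+\varrho_F(\tilde q,q)&\le F(\tilde q)&&\text{for } r\in\partial F(q),\ \tilde q\in Y,\\
G(v)+\langle w,\tilde v-v\rangle+\varrho_G(\tilde v,v)&\le G(\tilde v)&&\text{for } w\in\partial G(v),\ \tilde v\in X.
\end{aligned}$$

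We set $\widehat\varrho_F(q,\tilde q)=\varrho_F(q,\tilde q)+\varrho_F(\tilde q,q)$ and define $\widehat\varrho_G$ in the same way. Adding each inequality to its counterpart with the two points exchanged gives

$$(r-\tilde r,\,q-\tilde q)\ge\widehat\varrho_F(q,\tilde q)\qquad\text{if } r\in\partial F(q),\ \tilde r\in\partial F(\tilde q),\tag{2.3}$$

$$(\mu-\tilde\mu,\,B(v-\tilde v))\le-\widehat\varrho_G(v,\tilde v)\qquad\text{if } -B'\mu\in\partial G(v),\ -B'\tilde\mu\in\partial G(\tilde v).\tag{2.4}$$

We also use Fermat's rule: if $x$ minimizes $H+Q$, where $H$ is convex and proper and $Q$ is real-valued and differentiable, then $-Q'(x)\in\partial H(x)$. To see this, compare $x$ with $x+t(y-x)$, use the convexity of $H$, divide by $t$, and let $t\downarrow0$.

## 3. Error estimation

### 3.1. *A posteriori* estimate

The estimate requires only that the functions involved be feasible.

**Proposition 3.1** (*A posteriori* estimate)**.** *Let $f\in L^1(\Omega)$ have vanishing mean, let $\phi,\phi_h\in W^{1,\infty}(\Omega)$ satisfy $|\nabla\phi|,|\nabla\phi_h|\le1$ almost everywhere, and let $p_h,f_h$ satisfy (2.2). Then*

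$$K(\phi)-K(\phi_h)\le\int_\Omega\big(|p_h|-p_h\cdot\nabla\phi_h\big)\,\mathrm dx+\ell_\Omega\int_\Omega|f-f_h|\,\mathrm dx.\tag{3.1}$$

*Proof.* By (2.1), the values of $\phi-\phi_h$ lie in an interval of length $2\ell_\Omega$. Subtracting its midpoint gives a function $w$ with $|w|\le\ell_\Omega$. Since $f$ has vanishing mean, (2.2) yields

$$K(\phi)-K(\phi_h)=\int_\Omega fw\,\mathrm dx=\int_\Omega p_h\cdot(\nabla\phi-\nabla\phi_h)\,\mathrm dx+\int_\Omega(f-f_h)w\,\mathrm dx.$$

Now use $p_h\cdot\nabla\phi\le|p_h|$ and $|w|\le\ell_\Omega$. □

Splitting the integrals in (3.1) over the elements of a triangulation gives [3, Prop. 3.5], with $\ell_\Omega$ in place of $2d_\Omega$.

### 3.2. Optimality of the constant

A transport between two distant points shows that no other constant is better.

**Proposition 3.2** (Sharpness)**.** *The constant $\ell_\Omega$ in (3.1) cannot be replaced by a smaller one, even if $\phi$ and $\phi_h$ are required to have vanishing means.*

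*Proof.* Suppose that (3.1) holds with a constant $c$. Let $x,y\in\Omega$ be centers of disjoint balls of radius $\varepsilon$ in $\Omega$. Let $f$ be the uniform probability density on the first ball minus that on the second, and let $p_h=0$ and $f_h=0$. The function $\ell(\cdot,y)$ is 1-Lipschitz on every ball in $\Omega$. Subtract its mean to obtain $\phi$, and put $\phi_h=-\phi$. Then

$$2\ell(x,y)-4\varepsilon\le K(\phi)-K(\phi_h)\le2c.$$

Letting $\varepsilon\to0$ and taking the supremum over $x,y$ gives $c\ge\ell_\Omega$. □

**Remark 3.3.**

(i) On convex domains $\ell_\Omega=d_\Omega$, so the constant of [3] is halved. For the square with a hole in [3, Ex. 6.2], a detour around the hole gives $\ell_\Omega\le\sqrt2+1/2<2d_\Omega$.

(ii) The constant $2d_\Omega$ is not valid on every polygonal domain. For $j=1,\dots,7$, remove from $(0,1)^2$ the rectangle $[\frac j8-\frac1{32},\frac j8+\frac1{32}]\times I_j$, where $I_j=[0,\frac34]$ for odd $j$ and $I_j=[\frac14,1]$ for even $j$. A path from left to right meets the lines $x_1=j/8$ at heights alternately above $3/4$ and below $1/4$. Hence $\ell_\Omega\ge3>2\sqrt2=2d_\Omega$.

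## 4. Iterative solution

### 4.1. Splitting method

In the setting of Section 2.2 and for $\tau>0$, the minimization of $F(Bv)+G(v)$ is associated with the augmented Lagrange functional

$$\mathcal L_\tau(v,q;\mu)=F(q)+G(v)+(\mu,Bv-q)+\frac\tau2\|Bv-q\|^2.$$

A triple $(u,p,\lambda)$ is a saddle point if $\mathcal L_\tau(u,p;\mu)\le\mathcal L_\tau(u,p;\lambda)\le\mathcal L_\tau(v,q;\lambda)$ for all $v,q,\mu$. The following iteration is [3, Alg. A.2], with terms that are constant in a substep omitted.

**Algorithm 4.1** (Splitting)**.** Given $p^0,\lambda^0\in Y$ and $\delta_{\rm stop}>0$, carry out the following steps for $k=1,2,\dots$

1. Let $u^k$ minimize $v\mapsto G(v)+(\lambda^{k-1},Bv)+\frac\tau2\|Bv-p^{k-1}\|^2$.
2. Let $p^k$ minimize $q\mapsto F(q)-(\lambda^{k-1},q)+\frac\tau2\|Bu^k-q\|^2$.
3. Set $\lambda^k=\lambda^{k-1}+\tau(Bu^k-p^k)$.
4. Stop if $\|\lambda^k-\lambda^{k-1}\|+\tau\|p^k-p^{k-1}\|\le\delta_{\rm stop}$.

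We assume that the minimizers exist, which is not automatic, *cf.* [6]. They need not be unique. Statements about all $k$ refer to the sequence generated by steps 1–3.

**Lemma 4.2** (Optimality conditions)**.** *A saddle point and the iterates with $k\ge1$ satisfy*

$$\begin{gathered}
Bu=p,\qquad-B'\lambda\in\partial G(u),\qquad\lambda\in\partial F(p),\\
-B'\big[\lambda^k+\tau(p^k-p^{k-1})\big]\in\partial G(u^k),\qquad\lambda^k\in\partial F(p^k).
\end{gathered}$$

*Proof.* Since $F$ and $G$ are proper, the saddle value is finite. The affine function $\mathcal L_\tau(u,p;\cdot)$ has a maximum, so $Bu=p$. The four inclusions are Fermat's rule for the minimality of $u$, $p$, $u^k$ and $p^k$. In the last two we have substituted $\lambda^{k-1}+\tau Bu^k=\lambda^k+\tau p^k$ from step 3. □

### 4.2. Convergence

For a saddle point $(u,p,\lambda)$ we define the energy and the residual by

$$E_k=\tfrac12\big(\|\lambda^k-\lambda\|^2+\tau^2\|p^k-p\|^2\big),\qquad R_k=\tfrac12\big(\|\lambda^k-\lambda^{k-1}\|^2+\tau^2\|p^k-p^{k-1}\|^2\big).$$

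In the notation of [3] one has $R_k=\frac{\tau^2}2\big(\|d_t\delta_\lambda^k\|^2+\tau^2\|d_t\delta_p^k\|^2\big)$. Thus (4.1) below is the estimate of [3, Thm. A.4], term by term, with $p^{-1}$ read as $p^0$.

**Theorem 4.3** (Convergence)**.** *Let $(u,p,\lambda)$ be a saddle point for $\mathcal L_\tau$, and assume that the iterates of Algorithm 4.1 exist.*

(i) *If $\lambda^0\in\partial F(p^0)$, then for every $N\ge0$*

$$E_N+\sum_{k=1}^N\Big\{\tau\widehat\varrho_G(u^k,u)+\tau\widehat\varrho_F(p^k,p)+\tau\widehat\varrho_F(p^k,p^{k-1})+R_k\Big\}\le E_0.\tag{4.1}$$

(ii) *For arbitrary $p^0,\lambda^0$, estimate (4.1) holds with $\tau\widehat\varrho_F(p^1,p^0)+R_1$ replaced by $\frac{\tau^2}2\|Bu^1-p^0\|^2$.*

(iii) *For arbitrary $p^0,\lambda^0$, we have $Bu^k-p^k\to0$ and $p^k-p^{k-1}\to0$, and the algorithm stops after at most $2+4E_0/\delta_{\rm stop}^2$ iterations.*

*Proof.* Fix $k\ge1$ and put

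$$a=\lambda^k-\lambda,\qquad b=\tau(p^k-p),\qquad\Delta a=\lambda^k-\lambda^{k-1},\qquad\Delta b=\tau(p^k-p^{k-1}).$$

Step 3 and $Bu=p$ give $\tau B(u^k-u)=\Delta a+b$. Hence Lemma 4.2, inequality (2.4), and the identity $2(x,x-y)=\|x\|^2-\|y\|^2+\|x-y\|^2$ yield

$$-\tau\widehat\varrho_G(u^k,u)\ \ge\ (a+\Delta b,\ \Delta a+b)\ =\ \underbrace{(a,\Delta a)+(b,\Delta b)}_{=\,E_k-E_{k-1}+R_k}+(a,b)+(\Delta a,\Delta b).$$

By (2.3) we have $(a,b)\ge\tau\widehat\varrho_F(p^k,p)$. Likewise $(\Delta a,\Delta b)\ge\tau\widehat\varrho_F(p^k,p^{k-1})$ whenever $\lambda^{k-1}\in\partial F(p^{k-1})$, which always holds for $k\ge2$. Summation over $k$ proves (i).

For (ii), keep the last product at $k=1$, where $R_1+(\Delta a,\Delta b)=\frac12\|\Delta a+\Delta b\|^2=\frac{\tau^2}2\|Bu^1-p^0\|^2$.

By (ii) we have $\sum_{k\ge2}R_k\le E_0$. So $R_k\to0$, which gives both limits in (iii). The stopping criterion can fail only if $4R_k>\delta_{\rm stop}^2$, and this happens for at most $4E_0/\delta_{\rm stop}^2$ indices $k\ge2$. □

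### 4.3. Initial data

The condition in Theorem 4.3(i) cannot be omitted, even for scalar quadratic problems.

**Example 4.4** (Incompatible start)**.** Let $X=Y=\mathbb R$, $B=1$, $\tau=1$, $F=0$, $G(v)=v^2/2$, and $\varrho_F=\varrho_G=0$. The saddle point is $(0,0,0)$. Starting from $p^0=0$ and $\lambda^0=t\ne0$ we obtain

$$u^1=-t/2,\qquad p^1=t/2,\qquad\lambda^1=0,$$

and therefore

$$E_1+R_1=\frac{t^2}8+\frac{5t^2}8>\frac{t^2}2=E_0.$$

So (4.1) fails for $N=1$.

**Remark 4.5.**

(i) The right-hand side printed in [3] equals $\frac12(t^2+|p^{-1}|^2)$ in this example. For any fixed value of $p^{-1}$, the printed estimate therefore fails when $|t|$ is large. Nor can $p^{-1}$ be read as a preceding iterate. The case $N=0$ would then say that $\|p^k-p\|$ does not increase in one step, whereas here it grows from $0$ to $|t|/2$.

(ii) With the admissible choice $\varrho_G(\tilde v,v)=\frac12|\tilde v-v|^2$, the example gives equality in Theorem 4.3(ii) for $N=1$, namely $t^2/8+t^2/4+t^2/8=t^2/2$.

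(iii) If $F$ is minimal at the origin, then $p^0=\lambda^0=0$ satisfies the condition in Theorem 4.3(i). This covers the zero initialization of both algorithms in [3, Sect. 4]. Starting values prolongated from a coarser mesh are covered by parts (ii) and (iii) of the theorem.

## References

Statement numbers refer to the arXiv version where one is listed.

[1] H. Antil, S. Bartels, A. Kaltenbach and R. Khandelwal, Variational problems with gradient constraints: *a priori* and *a posteriori* error identities. arXiv:2410.18780 (2024).

[2] S. Bartels and M. Milicevic, Alternating direction method of multipliers with variable step sizes. arXiv:1704.06069 (2017).

[3] S. Bartels and P. Schön, Adaptive approximation of the Monge–Kantorovich problem *via* primal-dual gap estimates. *ESAIM: M2AN* **51** (2017) 2237–2261.

[4] H.H. Bauschke and W.M. Moursi, On the Douglas–Rachford algorithm. arXiv:1604.04603 (2016).

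[5] S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein, Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.* **3** (2011) 1–122.

[6] L. Chen, D. Sun and K.-C. Toh, A note on the convergence of ADMM for linearly constrained convex optimization problems. arXiv:1507.02051 (2015).

[7] M. Fortin and R. Glowinski, Augmented Lagrangian methods. Vol. 15 of *Studies in Mathematics and its Applications*. North-Holland, Amsterdam (1983).

[8] D. Gabay and B. Mercier, A dual algorithm for the solution of nonlinear variational problems via finite element approximation. *Comput. Math. Appl.* **2** (1976) 17–40.

[9] R. Glowinski and A. Marroco, Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires. *RAIRO Anal. Numér.* **9** (1975) 41–76.

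[10] P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* **16** (1979) 964–979.

[11] H. Lu and J. Yang, On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165 (2023).

[12] F. Santambrogio, Optimal transport for applied mathematicians. Birkhäuser, Cham (2015).

[13] B.F. Svaiter, A simplified proof of weak convergence in Douglas–Rachford method to a solution of the underlying inclusion problem. arXiv:1809.00967 (2018).
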